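\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\xb}{\mathbf x}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\gb}{\mathbf g}
\newcommand{\bb}{\mathbf b}
\newcommand{\Ib}{\mathbf I}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bt}{\bm\theta}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ser}{\mathrm{ser}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lazy}{\textup{\texttt{Lazy}}}
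\newcommand{\Eager}{\textup{\texttt{Eager}}}
\newcommand{\Dith}{\textup{\texttt{Dithered}}}

\title{Acting on Unsent Data Can Undo Collaboration\\ in Asynchronous Federated Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \texttt{FedLinUCB} algorithm of He, Wang, Min and Gu, each of $M$ agents uploads its observations once they raise a determinant by a factor $1+\alpha$, and ignores them until then. We ask what happens if agents act on all the data they hold. We show that this can destroy the benefit of collaboration. On a Gaussian bandit with two fixed actions and $\alpha=1/M$, the regret over $T$ rounds rises from $\tilde O(\sqrt T)$ to $\tilde\Omega(\sqrt{MT})$, for every confidence radius. The cause is a file-drawer effect: an agent that sees bad news stops sampling, and so never uploads it. In dimension $d$, we determine the worst-case regret of both versions over oblivious environments, up to logarithmic factors. Acting on unsent data multiplies it by $\sqrt{1+\min\{M,M^2\alpha\}/d}$, and can make communication worse than isolation. We also prove a self-normalized inequality for the server's data in terms of the information that upload times leak about unsent observations. It yields a randomized algorithm that uses every observation immediately and has $\tilde O(d\sqrt T+dM)$ regret with $\tilde O(dM)$ communication.
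\end{abstract}

\section{Introduction}

In asynchronous federated linear bandits, $M$ agents learn a common reward model and exchange data with a server at moments of their own choosing. In \texttt{FedLinUCB} \citep{he}, an agent contacts the server once its unsent observations would raise the determinant of its design matrix by a factor $1+\alpha$. Between contacts the agent is \emph{lazy}: it acts on its last download alone. The earlier \texttt{Async-LinUCB} \citep{liwang} has a similar trigger, but its agents are \emph{eager}: each observation enters the local estimate at once.

\citet{he} noticed that the data reaching the server can be a biased sample. They guard against this by enlarging the confidence radius by a factor of order $1+M\sqrt\alpha$, which leads them to choose $\alpha=1/M^2$. However, their example of the bias has eager agents and a radius below one, and it draws no conclusion about regret. Laziness, in turn, is motivated by switching cost and ease of analysis. This leaves a basic question:
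\begin{center}
\emph{Does it matter whether an agent acts on the data it has not yet sent?}
\end{center}
One might expect a small gain. An agent's unsent data carry at most an $\alpha$ fraction of the information in its download, and they come from the correct model.

In this work, we show that the effect is a loss, polynomial in $M$, and that it needs no adversary. Suppose agents arrive one after another and choose between a safe action and a slightly worse risky one. An eager agent abandons the risky action as soon as its own data make it look bad. Its determinant then stops growing, so those data are never uploaded. The next agent finds a server on which the risky action still looks good, and repeats the experiment. This is the file-drawer problem of \citet{rosenthal}, produced by the protocol itself. A lazy agent would have finished its batch and reported the result.

\paragraph{Main contributions.}
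Let $\kappa=\min\{M,M^2\alpha\}$.
\begin{itemize}
\item We prove that, for $M^{-2}\le\alpha\le1/M$, eager agents have regret $\tilde\Omega(M\sqrt{\alpha T})$ on a Gaussian bandit with two fixed actions, for every confidence radius. Lazy agents have regret $\tilde O(\sqrt T)$ there. At $\alpha=1/M$ the whole $\sqrt M$ gain from collaboration is lost.
\item We find the radius that eager agents need. A radius below $\sqrt\kappa/50$ can give linear regret, while $\tilde O(\sqrt{d+\kappa})$ is always valid. Lazy agents need only the single-agent radius when the environment is oblivious. This gives worst-case regret bounds for both that are tight in $d$, $M$, $\alpha$ and $T$, up to logarithmic factors.
\item We bound the server's error by the information that upload times leak about unsent data. Randomization keeps this leak small, and gives an algorithm with eager estimates and single-agent regret at $\alpha=1/M$.
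\end{itemize}

\paragraph{Notation.}
We write $\|\xb\|_{\mathbf A}^2=\xb^\top\mathbf A\xb$, and $\varphi,\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive absolute constants that may change between uses. A tilde on $O,\Omega,\Theta$ hides powers of $\log T$. Throughout, $\iota=3\log T$.

\section{Related Work}

\paragraph{Federated contextual linear bandits.}
\citet{wang} use eager agents in a synchronous protocol. There all buffers are emptied together, so none can be withheld selectively. \citet{liwang} let agents upload separately, and \citet{he} made downloads independent as well. The choice $\alpha=1/M^2$ recurs in work on linear MDPs \citep{min} and on finite action sets \citep{fan}, where the environment is explicitly oblivious. \citet{yang} reduce computation and message sizes by sketching. The lower bounds of \citet{he} and \citet{min} concern agents that communicate too little. We know of no earlier proof that selective uploading costs regret in an oblivious environment. Table~\ref{tab} summarizes the comparison.

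\paragraph{Bias of adaptively collected data.}
\citet{nie} and \citet{shin} study the bias of sample means for a single learner, and \citet{benyahmed} ask whether single-agent LinUCB needs valid confidence sets. \citet{schlisselberg} study delays that depend on the realized loss. In their model the environment censors the feedback, whereas in ours the agents do.

\paragraph{Randomization against selection.}
Bounding selection bias by information is an idea from adaptive data analysis \citep{dwork,russo}. \citet{nie} and \citet{neel} use randomization to address bias in bandit data. We apply these ideas to upload times. Our randomized trigger resembles online leverage score sampling \citep{cohen}.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Algorithm & Source & Regret & Communication\\
\midrule
No communication & \citet{abbasi} & $\tilde O(d\sqrt{MT})$ & $0$\\
\Lazy, $\alpha=1/M^2$ & \citet{he} & $\tilde O(d\sqrt T)$ & $\tilde O(dM^2)$\\
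\Lazy, $\alpha=1/M$ & Corollary~\ref{cor} & $\tilde\Theta(d\sqrt T)$ & $\tilde O(dM)$\\
\Eager, $\alpha=1/M$ & Corollary~\ref{cor} & $\tilde\Theta(\sqrt{dMT})$ & $\tilde O(dM)$\\
\Eager, $\alpha=1/2$ & Corollary~\ref{cor} & $\tilde\Theta(M\sqrt{dT})$ & $\tilde O(dM)$\\
\Dith, $\alpha=1/M$ & Theorem~\ref{thm:dither} & $\tilde O(d\sqrt T)$ & $\tilde O(dM)$\\
\bottomrule
\end{tabular}
\caption{Worst-case regret in oblivious environments with a tuned radius, for $M\ge d$ and $T\ge d^3M^4$. \Lazy{} is \texttt{FedLinUCB}. The first two rows also hold in adaptive environments.}
\label{tab}
\end{table}

\section{Preliminaries}

\paragraph{Federated contextual linear bandits.}
There are $M\ge2$ agents and $T\ge2$ rounds. In round $t$, agent $m_t$ chooses $\xb_t$ from a nonempty compact set $D_t\subset\mathbb R^d$ and observes $r_t=\langle\xb_t,\bt^*\rangle+\eta_t$.

\begin{assumption}[Oblivious environment]\label{ass}
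The sequence $(m_t,D_t)_{t\le T}$ is arbitrary but fixed in advance. The parameter $\bt^*$ and all actions have norm at most $1$. The noises $\eta_t$ are $1$-sub-Gaussian, and independent of each other and of the agents' random seeds.
\end{assumption}

This assumption is in force throughout. It ensures that any selection of data is caused by the algorithm.

\paragraph{Learning objective.}
Performance is measured by $\Reg(T)=\sum_{t\le T}\max_{\xb\in D_t}\langle\xb-\xb_t,\bt^*\rangle$.

\paragraph{Communication model.}
Each agent keeps its last \emph{download} and a \emph{buffer} of unsent observations. At the end of a round, the active agent may make an \emph{exchange}: it uploads its buffer and downloads the server's state. The communication complexity is twice the number $K$ of exchanges. An agent's exchanges cut its rounds into \emph{batches}, the last of which may be unfinished.

\section{The Algorithms}

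At the start of round $t$, let $(\bS_t,\bb_t)$ be the download of the active agent, and let $(\bS_t^\loc,\bb_t^\loc)$ be the sums of $\xb_s\xb_s^\top$ and $r_s\xb_s$ over its buffer. Put
\[
\hat\bt_t=\bS_t^{-1}\bb_t,\qquad \bar\bS_t=\bS_t+\bS_t^\loc,\qquad
\bar\bt_t=\bar\bS_t^{-1}(\bb_t+\bb_t^\loc),\qquad w_t=\|\xb_t\|_{\bS_t^{-1}}^2 .
\]
Algorithm~\ref{alg} lists the three variants that we compare. Ties are broken by a fixed measurable rule. We always take $M^{-2}\le\alpha\le1/2$.

\begin{algorithm}[h]
\caption{Federated linear UCB with lazy, eager or dithered agents}\label{alg}
\begin{algorithmic}[1]
\STATE Set the server's state and every download to $(\Ib,\mathbf 0)$, and empty all buffers
\FOR{$t=1,\dots,T$}
\STATE Agent $m_t$ plays the $\xb_t\in D_t$ that maximizes\\
\quad\Lazy: $\langle\hat\bt_t,\xb\rangle+\beta\|\xb\|_{\bS_t^{-1}}$\\
\quad\Eager: $\langle\bar\bt_t,\xb\rangle+\beta\|\xb\|_{\bar\bS_t^{-1}}$\\
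\quad\Dith: $\langle\bar\bt_t+\sigma\bS_t^{-1/2}\gb_t,\xb\rangle+\beta\|\xb\|_{\bS_t^{-1}}$, with a fresh $\gb_t\sim N(\mathbf0,\Ib)$
\STATE It observes $r_t$ and adds $(\xb_t,r_t)$ to its buffer
\STATE It sets $c_t\in\{0,1\}$ by\\
\quad\Lazy{} and \Eager: $c_t=1$ if and only if $\det(\bar\bS_t+\xb_t\xb_t^\top)>(1+\alpha)\det\bS_t$\\
\quad\Dith: $c_t=1$ with probability $\pi_t=\min\{1,w_t/\alpha\}$
\STATE If $c_t=1$, it adds its buffer to the server's state, empties the buffer and downloads that state
\ENDFOR
\end{algorithmic}
\end{algorithm}

\Lazy{} is \texttt{FedLinUCB} with $\lambda=1$. \Eager{} differs from it only in the decision rule. \Dith{} keeps the eager estimate, but makes the probability of an exchange a smooth function of that estimate.

\section{Theoretical Results}

Our first result concerns the simplest bandit problem and a very simple asynchronous schedule.

\begin{theorem}\label{thm:two}
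Let $M^{-2}\le\alpha\le1/M$, and let $T\ge M^8$ be a multiple of $M$. Let $d=1$, $D_t=\{0,1\}$ and $\eta_t\sim N(0,1)$, and let the agents be active one after another for $T/M$ rounds each. For every $\beta>0$ there is $\theta^*\in[-1,1]$ for which \Eager{} satisfies
\[
\EE[\Reg(T)]\ge c\,M\sqrt{\alpha T}/\log^3T .
\]
The same holds if $\beta$ is any positive nondecreasing function of $\bar\bS_t$.
\end{theorem}

\begin{remark}
Stale downloads are not the cause. The theorem also holds if every upload is pushed at once to all agents, which is the most generous download setting of \texttt{Async-LinUCB}. The proof is the same, except that the greetings of Section~\ref{sec:two} do not occur.
\end{remark}

With changing decision sets, the bias can cause linear regret. Recall that $\kappa=\min\{M,M^2\alpha\}$.

\begin{theorem}\label{thm:linear}
For all $d,M,\alpha$ and $T\ge2M$ there is an environment in which, for every $0<\beta\le\sqrt\kappa/50$, \Eager{} has $\Reg(T)\ge(T-2M)/16$ with probability at least $1-2e^{-cM}$.
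\end{theorem}

The next theorem shows that this threshold is sharp up to logarithmic factors, and that lazy agents have no such threshold. Let $\beta_0=3\sqrt{d\iota}$, which is of the order of the single-agent radius.

\begin{theorem}\label{thm:upper}
Run \Lazy{} with $\beta\ge\beta_0$, or \Eager{} with $\beta\ge6\sqrt{(d+\kappa)\iota}$. Then $K\le Cd(M+1/\alpha)\iota$, and with probability at least $1-CT^{-2}$,
\[
\Reg(T)\le C\beta\sqrt{dT(1+M\alpha)\iota}+Cd(M+1/\alpha)\iota .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\mathfrak R=\inf_{\beta\ge\beta_0}\sup\EE[\Reg(T)]$, where the supremum is over all environments satisfying Assumption~\ref{ass}. For $T\ge d^3M^4$,
\[
\mathfrak R(\Lazy)=\tilde\Theta\Big(d\sqrt{(1+M\alpha)T}\Big),\qquad
\mathfrak R(\Eager)=\tilde\Theta\Big(\sqrt{1+\kappa/d}\cdot d\sqrt{(1+M\alpha)T}\Big).
\]
\end{corollary}

\begin{remark}
In fixed dimension, $\alpha=1/M^2$ is thus the right order for eager agents, while lazy agents can take $\alpha=1/M$. At $\alpha=1/2$, tuned eager agents are worse by a factor $\tilde\Omega(\sqrt{M/d})$ than agents that never communicate. Our lower bounds concern these algorithms, and are not minimax bounds for the problem.
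\end{remark}

For $M\le d$, eagerness costs at most a logarithmic factor. For $M\ge d$, randomization removes the loss.

\begin{theorem}\label{thm:dither}
Let $M\ge d$ and $\alpha=1/M$. Run \Dith{} with $\sigma=C_2\iota^{5/2}$ and $\beta=4\sigma\sqrt{d\iota}$, where $C_2$ is a sufficiently large absolute constant. With probability at least $1-CT^{-2}$,
\[
K\le CdM\iota^2\qquad\text{and}\qquad\Reg(T)\le Cd\sqrt T\,\iota^4+CdM\iota^2 .
\]
\end{theorem}

\begin{remark}\label{rem:bonus}
\Dith{} computes its bonus from $\bS_t$ rather than $\bar\bS_t$. This change alone would not help, since Theorem~\ref{thm:linear} holds for either bonus.
\end{remark}

\section{Overview of the Proof}\label{sec:proof}

We prove Theorems~\ref{thm:two}, \ref{thm:upper} and~\ref{thm:dither} here, using lemmas proved in Appendix~\ref{app:missing}. Theorem~\ref{thm:linear} and Corollary~\ref{cor} are proved in Appendix~\ref{app:lower}.

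\subsection{Analysis for the two-action lower bound}\label{sec:two}

Put $\tau=T/M$, and call a play of action $1$ a \emph{pull}. Suppose an agent's download and buffer together contain $n$ pulls with total reward $S$. The agent pulls when its \emph{margin} $S+h(n)$ is positive, where $h(n)=\beta\sqrt{n+1}$. Ties have probability zero. We use only that $h$ is positive and nondecreasing. An agent that plays $0$ learns nothing, so it plays $0$ for the rest of its rounds.

An agent whose download contains $n$ pulls makes an exchange after
\[
B(n)=\lfloor\alpha(n+1)\rfloor+1
\]
further pulls. Since $B(0)=1$, each agent begins with one pull and one exchange, which we call its \emph{greeting}.

After any exchange, let $n$ be the server's number of pulls. If the agent has at least $B(n)$ rounds left, it starts an \emph{attempt} with \emph{count} $n$. The attempt \emph{succeeds} if the agent makes $B(n)$ pulls, and \emph{fails} otherwise. Each agent fails at most once. We consider only attempts with count at most $T/16$. An attempt is \emph{late} if some earlier attempt with count at least $\tau$ has succeeded, and \emph{early} otherwise.

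For a large absolute constant $C_1$, set
\[
\Delta=\frac{M\sqrt{\alpha/T}}{C_1\iota^2}.
\]

\begin{lemma}[Few agents give up]\label{lem:few}
If $\Delta\sqrt T\ge\iota$ and $\theta^*=-\Delta$, then the expected number of failed late attempts is at most $M/8$.
\end{lemma}

The idea is that a typical failure hides a negative reward sum of order $\sqrt{\alpha T}$, while all rewards together sum to about $-\Delta T$. So about $\Delta\sqrt{T/\alpha}$ agents suffice to hide all the evidence against action $1$, and the others keep pulling.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
If $\Delta\sqrt T<\iota$, then $M\sqrt\alpha<C_1\iota^3$ and a bound $c\sqrt T$ suffices. Under $\theta^*=\pm1/(2\sqrt T)$, the two laws of the history are within total variation $1/2$ by Pinsker's inequality. Hence the two expected regrets sum to at least $\sqrt T/4$.

Now let $\Delta\sqrt T\ge\iota$. Then $\sqrt M\ge M\sqrt\alpha\ge C_1\iota^3$, so $M$ is large. An early attempt has count at most $\tau+B(\tau)+M\le3\tau$. By its end, all agents together have made at most $3\tau+MB(3\tau)\le8\tau$ pulls. Thus the event $E$ that at least $M/4$ early attempts fail is determined by the rewards of the first $8\tau$ pulls. Let $\PP_\pm$ be the law under $\theta^*=\pm\Delta$. The KL divergence between the two laws of these rewards is $16\tau\Delta^2\le16/C_1^2$, so $|\PP_+(E)-\PP_-(E)|\le1/8$.

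Suppose $\PP_-(E)>1/4$. Then $\PP_+(E)\ge1/8$. On $E$, the agents that fail early play $0$ at least $M\tau/4-8\tau\ge T/8$ times. So the expected regret under $+\Delta$ is at least $\Delta T/64$.

Suppose instead that $\PP_-(E)\le1/4$. By Lemma~\ref{lem:few} and Markov's inequality, with $\PP_-$-probability at least $1/2$ fewer than $3M/4$ attempts fail. On this event the server ends with more than $T/16$ pulls. Otherwise $B(n)\le\tau/2$ would hold throughout, and more than $M/4$ agents would each upload at least $\tau/2$ pulls, a contradiction. So the expected regret under $-\Delta$ is at least $\Delta T/32$.
\end{proof}

\subsection{Analysis for communication complexity}

The following variant of the epoch argument of \citet{he} applies to any decision rule and any trigger. Let $K_0=(M+4/\alpha)d\iota$.

\begin{lemma}\label{lem:count}
Let $W_j$ be the sum of $w_t$ over the $j$-th uploaded batch. Then $\sum_j\min\{1,W_j/\alpha\}\le K_0$.
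\end{lemma}

For $\mathbf X\succeq0$ we have $1+\tr\mathbf X\le\det(\Ib+\mathbf X)\le e^{\tr\mathbf X}$. Under the determinant trigger, every uploaded batch therefore has $W_j\ge\log(1+\alpha)\ge\alpha/2$. Also, in each batch the $w_t$ of the rounds with $c_t=0$ sum to at most $\alpha$. Hence
\begin{equation}\label{eq:det}
K\le2K_0,\qquad\sum_{t:\,c_t=0}w_t\le\alpha(K+M)\le3\alpha K_0 .
\end{equation}

\subsection{Analysis for regret upper bounds}

For each collection of observations, let $\ub=\sum\eta_s\xb_s$, with the same indices as the corresponding design matrix. Server quantities are taken at the end of the round. A ridge estimate built from $(\bS,\ub)$ has error at most $1+\|\ub\|_{\bS^{-1}}$ in the $\bS$-norm.

Suppose the parameter used in round $t$ is within $\beta$ of $\bt^*$ in the norm of the matrix that defines the bonus. Then optimism bounds the regret of that round by $2\beta\sqrt{w_t}$. No round has regret above $2$. If the condition holds in all rounds, then
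\begin{equation}\label{eq:regret}
\Reg(T)\le2K+2\beta\Big(T\sum_{t:\,c_t=0}w_t\Big)^{1/2}.
\end{equation}

\paragraph{Per-agent information.}
The noise in one buffer has a bound that does not involve $d$.

\begin{lemma}[Buffer concentration]\label{lem:buffer}
Fix $W>0$. With probability at least $1-T^{-2}$, the following holds at all times. If an agent's download $\bS$ and buffer satisfy $\tr(\bS^{-1}\bS^\loc)\le W$, then $\|\ub^\loc\|_{\bS^{-1}}^2\le5W\iota$.
\end{lemma}

\paragraph{Server information.}
Consider any protocol in which the active agent draws $(\xb_t,c_t)$, before seeing $r_t$, from a law determined by $t$, its download, the date of that download and its buffer. All three variants are of this form. Let $p_t$ be the conditional probability of $c_t=1$ given the earlier rounds. Let $q_t\in[0,1]$ be any function of $t$, the download and its date, \emph{but not of the buffer}. Define the \emph{leakage}
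\[
I_t=\sum_{s\le t}\chi(p_s,q_s),\qquad\chi(p,q)=\frac{(p-q)^2}{q(1-q)},
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$.

\begin{lemma}[Server concentration]\label{lem:server}
Fix $I\ge0$. With probability at least $1-2e^{-\iota}$, every $t$ with $I_t\le I$ satisfies
\[
\|\ub_t^\ser\|^2_{(\bS_t^\ser)^{-1}}\le\log\det\bS_t^\ser+2I+4\iota .
\]
\end{lemma}

The number of agents does not appear. When upload times ignore the buffers, the order of arrival at the server defines a valid filtration, and the general case follows by a change of measure. For \Dith{}, the next lemma shows that the leakage is quadratic in the influence of the buffer on the estimate.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $f:\mathbb R^d\to[0,1]$ be measurable, $\gb\sim N(\mathbf0,\Ib)$ and $\nu=\|\vb\|_2\le\iota^{-1/2}$. Put $q=\EE f(\gb)$ and $p=\EE f(\gb+\vb)$. Then $\chi(p,q)\le C\nu^2(\iota p+1/T)$.
\end{lemma}

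\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:det} and \eqref{eq:regret}, it remains to check the radius. All log-determinants below are at most $d\iota$.

For \Lazy{}, the actions since the last download are functions of that download and the fixed decision sets. So $c_t$ is a function of $t$, the download and its date, and we can take $q_t=p_t$. Lemma~\ref{lem:server} with $I=0$ bounds every error by $1+\sqrt{5d\iota}\le\beta_0$.

For \Eager{}, Lemma~\ref{lem:buffer} with $W=\alpha$ bounds the noise of each buffer by $\sqrt{5\alpha\iota}$. We claim that, with probability at least $1-CT^{-2}$, for all $t$,
\begin{equation}\label{eq:ser}
\|\ub_t^\ser\|_{(\bS_t^\ser)^{-1}}\le\sqrt{6d\iota}+\sqrt{5\kappa\iota}.
\end{equation}
If $\alpha\le1/M$, we follow \citet{he} and write $\ub_t^\ser$ as the noise of all rounds minus the noise of the $M$ buffers. Each buffer has design matrix at most $\alpha\bS_t^\ser$, so the regularized design matrix of all rounds is at most $2\bS_t^\ser$. By Lemma~\ref{lem:self}, the first part has norm at most $\sqrt{2(d\iota+2\iota)}$. The buffers contribute at most $M\sqrt{5\alpha\iota}=\sqrt{5\kappa\iota}$.

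If $\alpha>1/M$, note that the server holds an initial segment of each agent's rounds. There are at most $(T+1)^M$ such sets of rounds. Lemma~\ref{lem:self} and a union bound give a squared norm of at most $d\iota+2\iota+2M\iota$. This proves \eqref{eq:ser}.

Every download is a past state of the server. Thus
\[
\|\bar\bt_t-\bt^*\|_{\bar\bS_t}\le1+\sqrt{6d\iota}+\sqrt{5\kappa\iota}+\sqrt{5\alpha\iota}\le6\sqrt{(d+\kappa)\iota}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dither}]
Fix a round $s$ and follow agent $m_s$ from that round on. Since $(1-\pi)e^\pi\le1$, the process $\exp(\sum\pi_t)\mathbf1\{\text{no exchange yet}\}$ is a supermartingale. Apply Ville's inequality and a union bound over $s$. With probability at least $1-T^{-2}$, in every batch the $\pi_t$ of the rounds with $c_t=0$ sum to at most $\iota$. These rounds have $w_t=\alpha\pi_t$, so $\tr(\bS_t^{-1}\bS_t^\loc)\le\alpha\iota$ for all $t$. Lemma~\ref{lem:count} gives $\sum_t\pi_t\le(\iota+1)(K_0+M)$. By Lemma~\ref{lem:mult}, except with probability $CT^{-2}$,
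\begin{equation}\label{eq:sums}
\max\Big\{K,\ \sum_t\pi_t,\ \sum_tp_t\Big\}\le CdM\iota^2 .
\end{equation}

Let $q_t$ be the probability of an exchange when $\hat\bt_t$ replaces $\bar\bt_t$ in the decision rule. It does not depend on the buffer. We work on the intersection of the events above, the event of Lemma~\ref{lem:buffer} with $W=\alpha\iota$, the event of Lemma~\ref{lem:server} with $I=d\iota$, and the event $\max_t\|\gb_t\|_2\le3\sqrt{d\iota}$. This intersection has probability at least $1-CT^{-2}$.

We show by induction that $I_t\le d\iota$ for all $t$. Suppose $I_{t-1}\le d\iota$. For every $s\le t$, Lemma~\ref{lem:server} gives $\|\hat\bt_s-\bt^*\|_{\bS_s}\le1+\sqrt{7d\iota}\le4\sqrt{d\iota}$. We have
\[
\bar\bS_s(\bar\bt_s-\hat\bt_s)=\ub_s^\loc-\bS_s^\loc(\hat\bt_s-\bt^*).
\]
Since $\alpha d\le1$, it follows that
\[
\|\bar\bt_s-\hat\bt_s\|_{\bS_s}\le\sqrt{5\alpha}\,\iota+4\alpha\iota\sqrt{d\iota}\le6\sqrt\alpha\,\iota^{3/2}.
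\]
Apply Lemma~\ref{lem:smooth} with $\vb=\bS_s^{1/2}(\bar\bt_s-\hat\bt_s)/\sigma$, where $f(\gb)$ is the value of $\pi_s$ for the parameter $\hat\bt_s+\sigma\bS_s^{-1/2}\gb$. Together with \eqref{eq:sums}, it yields
\[
I_t\le\frac{C\alpha}{C_2^2\iota^2}\,(dM\iota^3+1)\le d\iota
\]
for large $C_2$. This completes the induction.

The dithered parameter therefore has error at most $4\sqrt{d\iota}+6\iota^{3/2}+3\sigma\sqrt{d\iota}\le\beta$ in the $\bS_t$-norm. Finally, $\sum_{t:\,c_t=0}w_t\le\alpha\sum_t\pi_t\le Cd\iota^2$, and \eqref{eq:regret} gives the result.
\end{proof}

\section{Conclusion and Future Work}

The lazy update of \texttt{FedLinUCB} keeps upload times independent of unsent rewards, and this is what protects the server's data in an oblivious environment. Without it, the bias observed by \citet{he} costs a factor $\sqrt{1+\min\{M,M^2\alpha\}/d}$ in worst-case regret, and it appears already with two fixed actions. Randomizing the decision and the trigger removes the loss. We do not know whether a change of trigger alone can do so for deterministic eager agents with $\tilde O(dM)$ communication. It is also open whether the effect occurs with fixed actions and uniformly random arrivals.

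\appendix

\section{Missing Proofs in Section~\ref{sec:proof}}\label{app:missing}

\subsection{Proof that few agents give up}

We work under the hypotheses of Lemma~\ref{lem:few}. The constants $c,C$ do not depend on $C_1$, which is chosen last. Put $G=1+\sqrt{2\iota}\ge3$ and $\delta=T^{-3}$. A pull has reward below $-G$ with probability at most $\delta$. Since $\sqrt M\ge C_1\iota^3$, we have $G^2\le M$.

Consider an attempt with count $n\in[\tau,T/16]$, and write $B=B(n)$. Then $M^5\le\alpha\tau\le B\le\tau$, so
\begin{equation}\label{eq:scales}
MG\le\sqrt B/M,\qquad\Delta\sqrt B\le1 .
\end{equation}
Let $Y_0$ be its initial margin. Let $\xi_1,\dots,\xi_B$ be the rewards that pulls in the next $B$ rounds would give. Conditionally on the past, they are independent $N(-\Delta,1)$ variables. Define
\[
Y_k=Y_0+\xi_1+\dots+\xi_k+h(n+k)-h(n).
\]
The attempt succeeds exactly when $Y_0,\dots,Y_{B-1}>0$. We call $y=Y_0/\sqrt B$ its \emph{height} and $z=Y_B/\sqrt B$ its \emph{landing}.

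\begin{lemma}\label{lem:one}
Conditionally on the past, for $1/M\le\epsilon\le1/G$,
\begin{enumerate}
\item[(a)] $\PP(\text{success})\ge c\min\{y,1\}$;
\item[(b)] $\PP(\text{success},\,z\le\epsilon)\le C\epsilon\,\PP(\text{success})+\delta$;
\item[(c)] $\PP(\text{success},\,z\le\epsilon)\le CG\epsilon\,\PP(\text{failure})+C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
All claims are trivial if $y\le0$, so let $y>0$.

For (a), embed the centered, rescaled walk in a Brownian motion $(Z_s)_{s\le1}$. By \eqref{eq:scales} and the monotonicity of $h$, the attempt succeeds if $y+Z_s-s>0$ on $[0,1]$. This has probability $\Phi(y-1)-e^{2y}\Phi(-y-1)$. That function is nondecreasing, vanishes at $0$, and has derivative $2\varphi(1)-2\Phi(-1)>0$ there. This proves (a).

The landing has law $N(\mu,1)$ with $\mu\ge-1$. Success together with $\xi_B\ge-G$ forces $Y_B>-G$, so
\begin{equation}\label{eq:over}
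\PP(\text{success},\,z\le-1/M)\le\delta .
\end{equation}
The average $\bar\xi$ is independent of the vector $(\xi_i-\bar\xi)_i$, and with that vector fixed every $Y_k$ is nondecreasing in $\bar\xi$. Hence the conditional probability $\psi(v)$ of success given $z=v$ is nondecreasing in $v$. Moreover,
\begin{equation}\label{eq:ratio}
\varphi(v-\mu)/\varphi(v'-\mu)=\exp\big((v'-v)(v'+v-2\mu)/2\big).
\end{equation}
For $|v|\le\epsilon$ and $v'\in[1,2]$ this is at most $e^8$. Therefore
\[
\int_{-\epsilon}^{\epsilon}\varphi(v-\mu)\psi(v)\,dv\le2e^8\epsilon\int_1^2\varphi(v'-\mu)\psi(v')\,dv'\le2e^8\epsilon\,\PP(\text{success}).
\]
With \eqref{eq:over}, this proves (b).

For (c), if $\mu\ge G$ then $\PP(z\le\epsilon)\le\delta$. Otherwise $|\mu|\le G$, and \eqref{eq:ratio} is at most $e^5$ for $|v|\le\epsilon$ and $v'\in[-2/G,-1/G]$. By \eqref{eq:over},
\[
\PP(|z|\le\epsilon)\le CG\epsilon\,\PP(z\le-1/G)\le CG\epsilon\big(\PP(\text{failure})+\delta\big).
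\]
One more use of \eqref{eq:over} proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Call an attempt \emph{regular} if its count lies in $[\tau,T/16]$ and no earlier greeting had reward below $-G$. Late attempts that are not regular contribute at most $M^2\delta\le1$ failures in expectation.

The \emph{origin} of a regular late attempt is the landing of the most recent successful attempt, which is itself regular. Since that success, the server has received only greetings, at most $M$ of them. They lower the margin by at most $MG$. The batch size of the present attempt is at most four times that of the successful one. By \eqref{eq:scales},
\begin{equation}\label{eq:origin}
\text{a regular late attempt with origin }z>2/M\text{ has height at least }z/4 .
\end{equation}
Fix $\epsilon_0\in[c_0/(2G),c_0/G]$ of the form $2^k/M$ with $k\ge1$, where $c_0$ is a small absolute constant. Call a regular late attempt \emph{high} if its origin exceeds $\epsilon_0$, and \emph{low} otherwise. The type of an attempt is known when it starts. Let $F$ be the expected number of failed high attempts.

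\emph{Step 1: high attempts.}
List, in time order, the rewards of all pulls made in greetings and attempts. Whether a pull is listed is known before it is made. So the list is an initial segment of an i.i.d.\ $N(-\Delta,1)$ sequence, whose partial sums we denote by $R_i$. Because $h$ is nondecreasing, the rewards of a failed attempt sum to at most $-\max\{Y_0,0\}$.

For $N=2^j\tau\le T/16$ with $j\ge0$, let $F_N$ be the number of failed high attempts with count in $[N,2N)$. By \eqref{eq:origin}, each has $Y_0\ge\epsilon_0\sqrt{\alpha N}/4$. If $F_N\ge1$, consider the moment when the last of them fails. At most $2N+MB(2N)\le6N$ pulls have been made. Every listed reward is known to the current agent or belongs to an earlier failed attempt, and not both. The rewards known to the current agent have negative sum, since its margin is not positive. Hence
\[
(F_N-1)\,\epsilon_0\sqrt{\alpha N}/4\le\max_{0\le i\le6N}(-R_i).
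\]
This also holds if $F_N=0$. By Doob's inequality, the right side has mean at most $6N\Delta+2\sqrt{6N}$. Summing over $N$ and using $\Delta\sqrt T\ge\iota$, we obtain
\begin{equation}\label{eq:F}
F+1\le CG(\Delta\sqrt T+\iota)/\sqrt\alpha\le CG\Delta\sqrt{T/\alpha}.
\end{equation}

\emph{Step 2: low landings are rare.}
Let $L(\epsilon)$ be the expected number of regular attempts that succeed with landing at most $\epsilon$. At most one regular early attempt succeeds. Each landing is the origin of at most one successful attempt, so the expected number of successful low attempts is at most $L(\epsilon_0)$. Apply Lemma~\ref{lem:one}(b) to the regular early attempts and the low attempts, and Lemma~\ref{lem:one}(c) to the high attempts. For $1/M\le\epsilon\le\epsilon_0$, this gives
\[
L(\epsilon)\le C\epsilon\big(1+L(\epsilon_0)\big)+CG\epsilon F+CT\delta .
\]
Here $T\delta\le\epsilon$. Taking $\epsilon=\epsilon_0$ with $c_0$ small gives $L(\epsilon_0)\le C(F+1)$. Substituting this back gives
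\[
L(\epsilon)\le CG\epsilon(F+1).
\]

\emph{Step 3: low attempts.}
There are at most $M$ failures in all. So the expected number of failures with origin at most $2/M$ is at most $ML(2/M)\le CG(F+1)$.

Now let $\epsilon=2^j/M$ with $2\le j\le k$. By \eqref{eq:origin} and Lemma~\ref{lem:one}(a), an attempt with origin in $(\epsilon/2,\epsilon]$ succeeds with conditional probability at least $c\epsilon$. The expected number of successes among these attempts is at most $L(\epsilon)$. So the expected number of these attempts is at most $L(\epsilon)/(c\epsilon)\le CG(F+1)$.

There are at most $\iota$ values of $j$. By \eqref{eq:F}, the expected number of failed late attempts is at most
\[
CG\iota(F+1)\le C\iota^2\Delta\sqrt{T/\alpha}=CM/C_1\le M/8.\qedhere
\]
\end{proof}

\subsection{Proof of the bound on uploaded batches}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $\mathbf A_j$ be the matrix downloaded before batch $j$, and let $\mathbf B_j\succeq\mathbf A_j$ be the server's matrix just before that batch is uploaded. All log-determinants lie in $[0,d\iota]$.

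If $\det\mathbf B_j>e\det\mathbf A_j$, the exchange raises the log-determinant of the agent's download by more than $1$. This happens at most $d\iota$ times per agent.

Otherwise $\mathbf B_j\preceq e\mathbf A_j$. The upload then raises the server's log-determinant by at least $\log(1+W_j/e)\ge\min\{W_j,\alpha\}/4$. Such batches contribute at most $4d\iota/\alpha$ to the sum.
\end{proof}

\subsection{Proof of the concentration bounds}

\begin{proof}[Proof of Lemma~\ref{lem:buffer}]
Fix $s$ and condition on the rounds before $s$. Apply Lemma~\ref{lem:self} to the rounds $t\ge s$ of agent $m_s$, with $\mathbf V=W\bS_s$ and failure probability $e^{-\iota}$. Take a union bound over $s$. A buffer that starts in round $s$ has download $\bS=\bS_s$. If it satisfies the trace condition, then
\[
\|\ub^\loc\|^2_{(W\bS+\bS^\loc)^{-1}}\le\tr(\bS^{-1}\bS^\loc)/W+2\iota\le1+2\iota .
\]
Since $W\bS+\bS^\loc\preceq2W\bS$ and $\iota\ge2$, the claim follows.
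\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:server}]
The true law $\PP$ can be generated by drawing $c_t\sim\mathrm{Bernoulli}(p_t)$, then $\xb_t$ from its conditional law given $c_t$, and then $r_t$. Define $\QQ$ in the same way with $q_t$ in place of $p_t$. Where the conditional law of $\xb_t$ is undefined, use a fixed action of $D_t$.

\emph{Step 1: concentration under $\QQ$.}
Generate the draws of $c_t$ and $\xb_t$ from independent seeds, and condition on all the seeds. Let $\rho(1),\rho(2),\dots$ list the rounds in the order in which they reach the server, in time order within each batch. We claim that $\rho(i)$ and $\xb_{\rho(i)}$, and whether the list has ended, are functions of $\eta_{\rho(1)},\dots,\eta_{\rho(i-1)}$.

Suppose the first $j$ uploaded batches are known. They determine every agent's download and its date after the $j$-th exchange. A download changes only at that agent's own exchange, and $q_t$ ignores the buffer. So the time of each agent's next exchange is determined. The earliest of these times identifies the owner and the rounds of batch $j+1$. Within that batch, each action is determined by the download and the earlier rewards of the batch. This proves the claim.

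The list thus reveals independent noises one at a time, choosing each new index from the values already revealed. Given those values, $\eta_{\rho(i)}$ has the unconditional law of the noise of the chosen round, and is $1$-sub-Gaussian. Every state of the server is an initial segment of the list. By Lemma~\ref{lem:self}, the $\QQ$-probability that the stated inequality fails for some $t$ is at most $e^{-I-2\iota}$.

\emph{Step 2: change of measure.}
The event $\{I_t\le I\}$ is determined before round $t$. On this event, the law of the first $t$ rounds under $\PP$ has density
\[
\Lambda_t=\prod_{s\le t}\Big(\frac{p_s}{q_s}\Big)^{c_s}\Big(\frac{1-p_s}{1-q_s}\Big)^{1-c_s}
\]
with respect to $\QQ$. Under $\PP$, the $s$-th factor has conditional mean $1+\chi(p_s,q_s)$. Hence $\Lambda_te^{-I_t}\mathbf1\{I_t\le I\}$ is a $\PP$-supermartingale. By Ville's inequality, with $\PP$-probability at least $1-e^{-\iota}$ we have $\Lambda_t\le e^{I+\iota}$ whenever $I_t\le I$.

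Let $E_t$ be the event that the stated inequality first fails in round $t$, that $I_t\le I$, and that $\Lambda_t\le e^{I+\iota}$. These events are disjoint, so Step 1 gives
\[
\sum_t\PP(E_t)\le e^{I+\iota}\sum_t\QQ(E_t)\le e^{-\iota}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
If $q\in\{0,1\}$ then $p=q$, so let $0<q<1$. Put $\Lambda=\exp(\langle\vb,\gb\rangle-\nu^2/2)$. Then $p=\EE[f\Lambda]$, where $f=f(\gb)$.

The event $A=\{|\langle\vb,\gb\rangle|\le\nu\sqrt{2\iota}\}$ fails with probability at most $2T^{-3}$. On $A$ we have $|\log\Lambda|\le2\nu\sqrt\iota\le2$. Thus $(\Lambda-1)^2\le C\nu^2\iota$ on $A$, and $q\le e^2p+2T^{-3}$. The inequality $|\Lambda-1|\le(\Lambda+1)|\log\Lambda|$ gives $\EE(\Lambda-1)^4\le C\nu^4$. By Cauchy--Schwarz, $\EE[(\Lambda-1)^2\mathbf1_{A^c}]\le C\nu^2/T$.

If $q\le1/2$, then $(p-q)^2\le q\,\EE[f(\Lambda-1)^2]$, and so $\chi(p,q)\le C\nu^2(\iota q+1/T)$. If $q>1/2$, then $(p-q)^2=\mathrm{Cov}(f,\Lambda)^2\le q(1-q)(e^{\nu^2}-1)$, and so $\chi(p,q)\le4\nu^2q$. In both cases the bound on $q$ finishes the proof.
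\end{proof}

\section{Proofs for the Worst-Case Lower Bounds}\label{app:lower}

The first construction develops the two-round example in Appendix~A.1 of \citet{he}.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We use only the first coordinate, and we may assume $M\ge4$. Let $\theta^*=-1/16$ and $\eta_t\sim N(0,1)$. Put $a=\sqrt{\alpha/2}\le1/2$, $\gamma=a/\sqrt M$ and $a'=(1+\gamma)a$. Each of the agents $1,\dots,M-1$ is active for two rounds, with decision sets $\{a\}$ and then $\{a',-a\}$. Agent $M$ then receives $\{2a\}$ once, and $\{0,-1\}$ in all remaining rounds.

Consider one of the first $M-1$ agents, and let $r$ be its first reward. It makes no exchange in its first round. In its second round, playing $-a$ gives a determinant ratio of exactly $1+\alpha$ and no exchange, while playing $a'$ triggers one. It plays $a'$ when $r>-s$, where
\[
s=\frac{\beta\gamma\sqrt{1+a^2}}{(2+\gamma)a}\in[0,1].
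\]
With the bonus of Remark~\ref{rem:bonus}, $\sqrt{1+a^2}$ becomes $1+a^2$, and still $s\in[0,1]$.

Let $r'$ be the reward that $a'$ would give. The agent adds $\zeta=\mathbf1\{r>-s\}(ar+a'r')$ to the server's vector $b^\ser$, and
\[
\EE\zeta=a\,\varphi(s+a\theta^*)+\theta^*(a^2+a'^2)\,\PP(r>-s)\ge0.24a-3.25a^2/16\ge a/8 .
\]
The first round of agent $M$ triggers an exchange and adds a term with mean $-a^2/4\ge-a/8$. These $M$ terms are independent, each has sub-Gaussian norm at most $Ca$, and their means sum to at least $Ma/16$. So $b^\ser\ge Ma/20$ with probability at least $1-2e^{-cM}$. We always have $\Sigma^\ser\le1+2M\alpha$. On this event,
\[
\frac{b^\ser}{\sqrt{\Sigma^\ser}}\ge\frac{M\sqrt{\alpha/2}}{20\sqrt{1+2M\alpha}}\ge\frac{\sqrt\kappa}{20\sqrt6}>\beta .
\]
The index of action $-1$ is then negative. Agent $M$ plays $0$, its statistics never change again, and it loses $1/16$ in every remaining round.
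\end{proof}

A large radius avoids this failure, at the price of more exploration.

\begin{lemma}\label{lem:explore}
Let $\beta\ge\beta_0$ and $T\ge2dM^2$. There is an environment in which both \Lazy{} and \Eager{} have
\[
\EE[\Reg(T)]\ge c\min\big\{T/\sqrt d,\ \beta\sqrt{dT(1+M\alpha)}\big\}.
\]
\end{lemma}

\begin{proof}
Let $N=\lfloor T/(2d(1+M\alpha))\rfloor\ge M$ and $\Delta=\min\{d^{-1/2},\beta/(4\sqrt N)\}$. Take $\bt^*=-\Delta(1,\dots,1)$ and standard Gaussian noise. There are $d$ phases, and phase $i$ has decision set $\{\mathbf0,\mathbf e_i\}$. In each phase, agent $1$ is active for $N$ rounds, and then each other agent for $1+\lfloor\alpha N/2\rfloor$ rounds. The phases take between $T/16$ and $T$ rounds in total. Any remaining rounds have decision set $\{\mathbf0\}$.

Consider the run in which $\mathbf e_i$ is played throughout phase $i$. Its exchanges are deterministic and its matrices are diagonal. An agent's first play in a phase at least doubles its determinant, and so empties its buffer. After the turn of agent $1$, the server's $i$-th diagonal entry is at least $(N+1)/(1+\alpha)\ge N/2$. So each other agent makes only one exchange in the phase. Every decision in phase $i$ is therefore based on a fixed set of $n\le3N$ plays of $\mathbf e_i$.

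With probability at least $1-T^{-2}$, each of these sets has noise sum at least $-\sqrt{2n\iota}$. Since $\sqrt{2\iota}+\Delta\sqrt{3N}\le\beta$, the index of $\mathbf e_i$ is then always positive. By induction on the rounds, the algorithm follows this run, and its regret is at least $\Delta T/16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{thm:upper} gives the upper bounds, since $d(M+1/\alpha)\le2dM^2\le2\sqrt T$. For the lower bounds, note that $T/\sqrt d\ge c\sqrt{(d+\kappa)dT(1+M\alpha)}$ when $T\ge d^3M^4$. Lemma~\ref{lem:explore} therefore settles \Lazy{}. It also settles \Eager{} when $\beta\ge c_1\sqrt\kappa$, for a small absolute constant $c_1$. If $\beta_0\le\beta<c_1\sqrt\kappa$, then $M\ge\kappa\ge c_1^{-2}$, and Theorem~\ref{thm:linear} gives expected regret at least $cT$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Theorem 1 in \citealt{abbasi}]\label{lem:self}
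Let $(\mathcal F_i)$ be a filtration. Let $\xb_i$ be $\mathcal F_{i-1}$-measurable, and let $\eta_i$ be $\mathcal F_i$-measurable and $1$-sub-Gaussian given $\mathcal F_{i-1}$. Fix $\mathbf V\succ0$ and put $\mathbf V_k=\mathbf V+\sum_{i\le k}\xb_i\xb_i^\top$. With probability at least $1-\delta$, for all $k$,
\[
\Big\|\sum_{i\le k}\eta_i\xb_i\Big\|^2_{\mathbf V_k^{-1}}\le\log\frac{\det\mathbf V_k}{\det\mathbf V}+2\log\frac1\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:mult}
Let $X_1,\dots,X_T\in[0,1]$ be adapted, with conditional means $\mu_t$. Each of the inequalities $\sum_tX_t\le2\sum_t\mu_t+\iota$ and $\sum_t\mu_t\le2\sum_tX_t+2\iota$ holds with probability at least $1-e^{-\iota}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_t(X_t-2\mu_t)$ and $\exp\sum_t(\mu_t/2-X_t)$ have mean at most $1$. Apply Markov's inequality.
\end{proof}

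\end{document}
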